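\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dlaw}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\asym}{\stackrel{\mathrm{asym}}{\sim}}

\begin{document}

\title{A short proof of the Wilks phenomenon\\ for conditional copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The calibration function of a conditional copula model describes how dependence changes with a covariate. Acar, Craiu and Yao test its form with a generalized likelihood ratio statistic, whose null distribution they find to be asymptotically chi-square. We give a short proof, based on linearizing the local likelihood estimator in a Sobolev norm on intervals of the length of the bandwidth $h$. When $nh^2\to\infty$, the proof uses their conditions on the likelihood. In the rest of their range $nh^{3/2}\to\infty$, it uses one more derivative and further moments. Some addition is unavoidable: we construct a copula family that satisfies the original conditions and violates the conclusion when $nh^2\to0$.
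\end{abstract}

\section{Introduction}

Conditional copulas \citep{Patton} allow the dependence between two responses to vary with a covariate $X$. In the model of \cite{ACY11}, the pair $U=(U_1,U_2)$ of responses on the uniform scale satisfies
\begin{equation}\label{model}
U\mid X=x\ \sim\ C\{u_1,u_2;\,g^{-1}(\eta(x))\},
\end{equation}
where the copula family and the link $g$ are known and the calibration function $\eta$ is not. To test a parametric form for $\eta$, \cite{ACY} adapted the generalized likelihood ratio test (GLRT) of \cite{FZZ}. Their Theorem~1 asserts a limiting null distribution free of nuisance parameters whenever $h\to0$ and $nh^{3/2}\to\infty$. Results of this form continue to appear for other models; see \cite{ZGZ}.

The proof in \cite{ACY} inserts a pointwise expansion of the estimator into the likelihood. It treats five multiple sums separately, uses a Hoeffding decomposition, and verifies the moment conditions of \cite{deJong}. It also leaves one step open. The expansion carries a factor $1+o_p(1)$, which multiplies sums of order $h^{-1}$, whereas the limit theorem tolerates only errors $o_p(h^{-1/2})$.

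We keep the general plan of \cite{FZZ}, which is to reduce the statistic to a quadratic form, but we measure the linearization error together with its derivative. One implicit differentiation bounds this error, and the second and fourth moments of a sum of independent vectors control all the random terms. No uniform law of large numbers, maximal inequality or Hoeffding decomposition is needed. The outside results used are the central limit theorem of \cite{Hall} and, for very small bandwidths, the inequality of \cite{ES}.

The closest earlier idea is the functional Bahadur representation of \cite{SC}. It is stated in a Sobolev norm for smoothing splines, and proved by empirical process methods under exponential moments. For local polynomial estimators, \cite{KLX} give a representation in the supremum norm. Our use of concavity to locate a maximizer is standard \citep{HP}. The cancellation of the cubic term that we use for small bandwidths is familiar from Bartlett corrections \citep{Lawley}. With $d=1/h$, the condition $nh^{3/2}\to\infty$ is the condition $d^{3/2}/n\to0$ of \cite{Portnoy}; see also \cite{CPZ}.

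Section \ref{s:test} states the theorem. Section \ref{s:example} shows that the original statement needs a correction when $nh^2\to0$. The conditions and proofs are in the Appendix.

\section{Generalized likelihood ratio test for the calibration function}
\label{s:test}

Let $(X_i,U_i)$, $i=1,\ldots,n$, be independent observations from \eqref{model}, where $X$ has density $f$ on an interval $\X$ of length $|\X|$. Write $\ell(t,u)$ for the logarithm of the copula density with parameter $g^{-1}(t)$, and $\ell_j=\partial^j\ell/\partial t^j$. The null hypothesis is $\mathrm{H}_0:\eta\in\mathfrak f$, where $\mathfrak f$ is a finite-dimensional linear space of continuous functions on $\X$. The main case is the space of linear functions.

\subsection{The GLRT statistic}

Let $\tilde\eta$ be the maximum likelihood estimator in $\mathfrak f$. Given a kernel $K$ and a bandwidth $h$, the local linear estimator $\hat\eta_h(x)$ is the first coordinate of the maximizer of
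$$
(\beta_0,\beta_1)\mapsto\sum_{i=1}^n\ell\{\beta_0+\beta_1(X_i-x),U_i\}\,K\{(X_i-x)/h\}.
$$
The test statistic is
$$
\lambda_n(h)=\sum_{i=1}^n\ell\{\hat\eta_h(X_i),U_i\}-\sum_{i=1}^n\ell\{\tilde\eta(X_i),U_i\}.
$$

\subsection{Asymptotic null distribution of the GLRT statistic}

Put $G=K-\frac12K\ast K$ and
$$
\mu_n=\frac{|\X|}{h}\,G(0),\qquad \nu_n=\frac{2|\X|}{h}\int G^2,\qquad r_K=\frac{2\mu_n}{\nu_n}.
$$
Conditions (C1)--(C7) are those of \cite{ACY}. They are listed in the Appendix, with the conventions under which we read them, one of which concerns the tails of $K$.

\begin{thm}\label{main}
Suppose that $\mathrm{H}_0$ and {\rm (C1)--(C7)} hold, $h\to0$ and $nh^{3/2}\to\infty$. If $nh^2$ does not tend to infinity, suppose also {\rm (C8)}. Then
\begin{equation}\label{normal}
\nu_n^{-1/2}\{\lambda_n(h)-\mu_n+d_n\}\dlaw N(0,1),
\end{equation}
where $d_n=O_p(nh^4+n^{1/2}h^2)$, and $d_n=0$ for linear $\eta$. If $\eta$ is linear or $nh^{9/2}\to0$, then
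\begin{equation}\label{chi}
r_K\lambda_n(h)\asym\chi^2_{r_K\mu_n}.
\end{equation}
\end{thm}

As usual, \eqref{chi} presupposes $r_K\neq0$ and means that $(2r_K\mu_n)^{-1/2}\{r_K\lambda_n(h)-r_K\mu_n\}$ has a standard normal limit. The family $\mathfrak f$ enters the proof only through the fact that its own log-likelihood ratio is $O_p(1)$. The theorem therefore holds for any null family with that property.

The idea of the proof is as follows. Put $N=nh$. Linearizing $\hat\eta_h$ leaves an error of order $1/N$. Multiplying it by the $n$ scores and adding absolute values gives $h^{-1}$, which is too large. However, on an interval of length $h$ the error is of order $1/N$ in a Sobolev norm as well, and the scores in that interval form a linear functional of norm about $N^{1/2}$. Each interval thus contributes $N^{-1/2}$, and the total is
$$
h^{-1}N^{-1/2}=h^{-1/2}(nh^2)^{-1/2}.
$$
This is negligible when $nh^2\to\infty$. For smaller $h$ we expand once more and use the fact that the cubic term is almost centred.

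\section{A Counterexample}
\label{s:example}

\cite{ACY} state Theorem \ref{main} without (C8). The next result shows that this cannot be done. It plays no part in the proof of Theorem \ref{main}.

\begin{thm}\label{counter}
Let $X$ be uniform on $[0,1]$, $\eta\equiv0$, $g$ the identity and $K$ the Epanechnikov kernel. For every bandwidth sequence with $nh^{3/2}\to\infty$ and $nh^2\to0$, there is a copula family satisfying {\rm (C1)--(C7)} for which
$$
\limsup_{n\to\infty}P\{\lambda_n(h)<\mu_n-\nu_n^{1/2}\}\ge1/2 .
$$
Since $nh^4\to0$, both \eqref{normal} and \eqref{chi} fail.
\end{thm}

To describe the family, put $y_j=|2u_j-1|$ and $I_0(t)=\int_0^1e^{t\cos2\pi y}dy$. The density is
\begin{equation}\label{family}
c(u;t)=\frac{2e^{t\cos2\pi(y_1-y_2)}}{I_0(t)}\times
\begin{cases}p_t,&(2u_1-1)(2u_2-1)>0,\\ 1-p_t,&\text{otherwise},\end{cases}
\end{equation}
where
$$
p_t=c_1\,e^{-(|t|-1)_+^4}\left\{\frac{\log(1+e^{\alpha^2t-\alpha})}{1+\alpha^2}\right\}^3,\qquad\alpha=\alpha(y_1y_2).
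$$
Here $c_1>0$ is small and $\alpha(\cdot)$ increases rapidly. Where $\alpha$ is large, $p_t$ is close to $c_1t_+^3$ near $t=0$. This term is compatible with a Lipschitz $\ell_2$, but unlike $t^3$ it has only one sign, so its contributions add up.

\section{Conclusion}

A Sobolev bound on the linearization error reduces the GLRT statistic to a single quadratic form. The original conditions on the likelihood suffice when $nh^2\to\infty$, which includes the estimation rate $h\asymp n^{-1/5}$, and they do not suffice when $nh^2\to0$. With (C8) the theorem holds throughout the range $nh^{3/2}\to\infty$. We do not claim that (C8) is the weakest repair. Neither the borderline $nh^2\asymp1$ without (C8) nor kernels outside convention (iii) below are treated.

\appendix
\numberwithin{equation}{section}

\section{Regularity Conditions and Proofs}

\begin{itemize}
\item[(C1)] The density $f$ is positive and Lipschitz on its bounded support $\X$.
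\item[(C2)] $K$ is a bounded, symmetric, Lipschitz probability density.
\item[(C3)] $\eta$ and $g^{-1}$ are twice continuously differentiable.
\item[(C4)] For $j=1,2$, $\ell_j\{\eta(x),u\}$ is continuous on $\X\times(0,1)^2$ and dominated by an integrable function of $u$.
\item[(C5)] $\E[\ell_1\{\eta(x),U\}^4\mid X=x]<\infty$.
\item[(C6)] $\sigma^2(x)=-\E[\ell_2\{\eta(x),U\}\mid X=x]$ is Lipschitz.
\item[(C7)] $\ell_2<0$ everywhere. For $t_1,t_2$ in a compact set, $|\ell_2(t_1,u)-\ell_2(t_2,u)|\le k(u)|t_1-t_2|$ with $k$ integrable. With $s=(X-x)/h$ and $\bar\eta(x,y)=\eta(x)+\eta'(x)(y-x)$, there are $\xi>2$ and $k_0>0$ such that, for $j=1,2,3$,
$$
\E\Big[\sup_{x,\ |\bs m|<k_0/\sqrt{nh}}|\ell_2\{\bar\eta(x,X)+m_0+m_1s,U\}|\,|s|^{j-1}K(s)\Big]^\xi=O(1).
$$
\end{itemize}
The additional condition for small bandwidths is the following.
\begin{itemize}
\item[(C8)] $\ell_3$ exists and obeys the same Lipschitz bound as $\ell_2$. The conditional fourth moments of $k(U)$ and $\ell_2\{\eta(X),U\}$ given $X$ are bounded.
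\end{itemize}

Three conventions apply in both theorems.
\begin{itemize}
\item[(i)] $\X$ is a compact interval, the bound (C5) is uniform in $x$, and integrability refers to the law of the data.
\item[(ii)] The Bartlett identities hold, as the original proof also assumes: given $X$, the score $\ell_1\{\eta(X),U\}$ has mean $0$ and variance $\sigma^2(X)$.
\item[(iii)] Either $K$ has compact support, or $K'$ decays faster than every power and the Lipschitz bounds in $t$ hold on the whole line.
\end{itemize}
Convention (iii) is not among the printed conditions. Something of the kind is implicit in the original proof, which uses moments of $K$ and applies the Lipschitz bound at every observation with positive weight. The Remark below removes the whole-line requirement for the usual bandwidths.

\bigskip
\noindent{\bf Notation.} Constants $C$ may change from line to line. So may $\omega$, which denotes a bounded function decaying faster than every power. Put $N=nh$, $\kappa=h^2\sup|\eta''|$, $J=\sigma^2f$ and
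$$
D_i(v)=\ell\{\eta(X_i)+v,U_i\}-\ell\{\eta(X_i),U_i\},\qquad\eps_i=D_i'(0),\qquad q_i=-D_i''(0).
$$
Let $k_i=k(U_i)$, and let $\gamma_i>0$ be the minimum of $1$ and of $-\ell_2(t,U_i)$ over $|t|\le1+\sup|\eta|$. Then
\begin{equation}\label{taylor}
|D_i''(v)+q_i|\le k_i|v|,\qquad -D_i''(v)\ge\gamma_i\qquad(|v|\le1).
\end{equation}
The first bound holds for all $v$ if $K$ has unbounded support. By Fatou's lemma the positive function $\E(\gamma_1\mid X_1=x)$ is lower semicontinuous, so it is bounded away from zero. Hence so is $J$. Also $\E q_1^2<\infty$: in (C7) take $j=1$, $\bs m=0$ and $x=X\pm hs_0$ with $K(s_0)>0$, and apply Fatou's lemma as $h\to0$.

Divide $\X$ into intervals $B$, called blocks, with lengths between $h$ and $2h$. The following quantities depend on $B$, which is usually omitted from the notation. For functions on $B$, with scalar, vector or matrix values, use the Hilbert norm
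$$
\|\phi\|^2=h^{-1}\int_B|\phi|^2+h\int_B|\phi'|^2 .
$$
Rescaling to a unit interval gives $\sup_B|\phi|\le C\|\phi\|$ and $\|\phi_1\phi_2\|\le C\|\phi_1\|\|\phi_2\|$. With $x_B$ the midpoint of $B$, let
$$
t(y)=(y-x_B)/h,\qquad z(y)=(1,t(y))^T,\qquad\zeta(y)=\bar\eta(x_B,y)-\eta(y),
$$
and write $t_i,z_i,\zeta_i$ for their values at $X_i$. Then $|\zeta_i|\le\kappa t_i^2$, and the weight $w_i(x)=K\{(X_i-x)/h\}$ satisfies $\|w_i\|\le\omega(t_i)$.

For variables $Y_i=Y(X_i,U_i)$, define the linear functional
$$
M_Y(\phi)=N^{-1}\sum_{X_i\in B}Y_i\,\phi(X_i),
$$
and let $\bar M_Y$ be its mean, a nonrandom functional. All the averages we need can be measured at once. Let $\bs e_i$ be the vector, in a product Hilbert space, whose coordinates are the functional $\phi\mapsto\phi(X_i)1(X_i\in B)$ and the functions $t_i^jw_i$ $(0\le j\le3)$ and $w_iz_i\zeta_i/\kappa$, with $0/0=0$. Put
$$
[Y]=\Big\|N^{-1}\sum_{i=1}^n\{Y_i\bs e_i-\E(Y_i\bs e_i)\}\Big\| .
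$$
In particular $|(M_Y-\bar M_Y)(\phi)|\le[Y]\,\|\phi\|$. For independent copies $V_i$ of a centred vector, expanding the inner products gives $\E\|\sum V_i\|^2=n\E\|V_1\|^2$ and $\E\|\sum V_i\|^4\le n\E\|V_1\|^4+3(n\E\|V_1\|^2)^2$. Since $\|\bs e_i\|\le\omega(t_i)$, $\sum_B\omega(t_i)\le C$ and $\E\omega(t_i)\le Ch$, it follows that
\begin{equation}\label{moments}
\sum_B\E[Y]^2\le CnN^{-2}\,\E Y^2,\qquad\E[Y]^4\le CN^{-2}\sup_x\E(Y^4\mid X=x).
\end{equation}
In the second bound $Y$ may depend on $B$.

Write the line fitted at $x\in B$ as $y\mapsto\bar\eta(x_B,y)+z(y)^T\hat b(x)$. The estimation error is then $\delta=\hat\eta_h-\eta=\zeta+z^T\hat b$. Define the functions
$$
S=N^{-1}\sum_iw_iz_i\eps_i,\qquad\hat H=N^{-1}\sum_iw_iz_iz_i^Tq_i,\qquad\hat\Pi=N^{-1}\sum_iw_iz_i\zeta_iq_i,
$$
and let $H=\E\hat H$ and $\Pi=\E\hat\Pi$. The linearized error has a random part $a$ and a nonrandom part $m$,
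$$
a=z^TH^{-1}S,\qquad m=\zeta-z^TH^{-1}\Pi .
$$
Finally, set
$$
\bar k=N^{-1}\sum_i\frac{k_i}{1+t_i^2},\qquad\rho=[\eps]+\kappa,\qquad\tau=[q]+\rho\bar k,
$$
$$
\lambda_{1n}=\sum_{i=1}^nD_i\{\delta(X_i)\},\qquad Q(\phi)=\sum_{i=1}^n\eps_i\phi(X_i)-\frac n2\int_\X J\phi^2 .
$$

The three lemmas below assume the hypotheses of Theorem \ref{main}. They are proved after the theorem.

\begin{lem}\label{l1}
We have $\|H^{-1}\|\le C$, and so $\|a\|\le C[\eps]$ and $\|m\|\le C\kappa$. With probability tending to one, simultaneously in all blocks, $[q]\le1$, $\hat b$ exists and is unique, and
$$
\sup_B|\hat b|\le C\rho,\qquad\|\hat b-H^{-1}(S-\Pi)\|\le C\rho\tau .
$$
In particular, $\sup_B|\delta|\le C\rho$ and $\|\delta-a-m\|\le C\rho\tau$.
\end{lem}

\begin{lem}\label{l2}
$\lambda_{1n}=Q(a+m)+o_p(h^{-1/2}+n\kappa^2)$.
\end{lem}

\begin{lem}\label{l3}
$\nu_n^{-1/2}\{Q(a)-\mu_n\}\dlaw N(0,1)$, and $Q(a+m)-Q(a)=O_p(n\kappa^2+n^{1/2}\kappa)$.
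\end{lem}

We use two published results, in which $O_1,\ldots,O_n$ are independent and identically distributed.

\medskip
\noindent{\bf Proposition A} \citep[Theorem 1]{Hall}. {\em Let $\Phi_n$ be symmetric and square integrable, with $\E\{\Phi_n(O_1,O_2)\mid O_1\}=0$. Put $\Phi_n^*(o,o')=\E\{\Phi_n(O_1,o)\Phi_n(O_1,o')\}$. If, with all kernels evaluated at $(O_1,O_2)$,
$$
(\E\Phi_n^{*2}+n^{-1}\E\Phi_n^4)/(\E\Phi_n^2)^2\to0,
$$
then $(n^2\E\Phi_n^2/2)^{-1/2}\sum_{i<j}\Phi_n(O_i,O_j)\dlaw N(0,1)$.}

\medskip
\noindent{\bf Proposition B} (Efron--Stein inequality; \citealp[Theorem 3.1]{BLM}). {\em If $F$ and $F_i$ are square integrable functions of the sample and $F_i$ does not depend on $O_i$, then $\mathrm{Var}(F)\le\sum_i\E(F-F_i)^2$.}

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} We have $\lambda_n(h)=\lambda_{1n}-\lambda_{2n}$, where $\lambda_{2n}=\sup_{\phi\in\mathfrak f}\sum_iD_i\{\phi(X_i)\}\ge0$. Let $|\phi|$ be the supremum norm on $\mathfrak f$. By \eqref{taylor} and the law of large numbers, there is $c>0$ such that, with probability tending to one, for all $\phi\in\mathfrak f$ with $|\phi|\le1$,
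$$
\sum_iD_i\{\phi(X_i)\}\le\sum_i\eps_i\phi(X_i)-\frac12\sum_i\gamma_i\phi(X_i)^2\le O_p(n^{1/2})|\phi|-cn|\phi|^2 .
$$
The right side is negative at $|\phi|=1$. By concavity the supremum is attained inside the ball, and so $\lambda_{2n}=O_p(1)$.

Lemmas \ref{l2} and \ref{l3} now give $\lambda_n(h)=Q(a)-d_n+o_p(h^{-1/2})$ with $d_n=O_p(n\kappa^2+n^{1/2}\kappa)$, and \eqref{normal} follows. If $\eta$ is linear, then $\kappa=0$. If $nh^{9/2}\to0$, then $d_n=o_p(h^{-1/2})$. In both cases $d_n$ can be dropped, which gives \eqref{chi} because $2r_K\mu_n=r_K^2\nu_n$. \hfill$\Box$

\subsection*{Technical Details}

\noindent{\bf Proof of Lemma \ref{l1}.} Fix $t_*>1$ so that $[1-t_*,t_*-1]$ has positive mass under $K$, and contains the support of $K$ if that is compact. Let $\gamma_i^*=\gamma_i1(|t_i|\le t_*)$. Note that $h^{-1}N^{-2}=(nh^{3/2})^{-2}$ and $nN^{-2}=(nh^2)^{-1}$. Hence \eqref{moments} gives
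$$
\max_B\,([\eps]+[\gamma^*]+[q])=o_p(1),
$$
where for $[q]$ we use the second moment if $nh^2\to\infty$ and the fourth under (C8). Also $\max_B\kappa\bar k\le Chn^{-1}\sum_ik_i=o_p(1)$. We work on the event that these maxima are below a small constant. The rest of the argument is deterministic.

With $v_i=\zeta_i+z_i^Tb$, the local score at $x$ is
$$
\Psi(x,b)=N^{-1}\sum_iw_iz_iD_i'(v_i)=S-\Pi-Hb+R(x,b),
$$
where
\begin{equation}\label{R}
R(x,b)=-(\hat\Pi-\Pi)-(\hat H-H)b+N^{-1}\sum_iw_iz_i\{D_i'(v_i)-\eps_i+q_iv_i\}.
\end{equation}
The point $x$ enters only through the weights. For $b$ in a fixed small ball and $h$ small, $|v_i|\le1$ whenever $|t_i|\le t_*$. On this ball, for some constant $c_0>0$,
\begin{equation}\label{concave}
-\partial_b\Psi\ \ge\ N^{-1}\sum_iw_iz_iz_i^T\gamma_i^*\ \ge\ c_0I .
\end{equation}
Indeed, the middle matrix is within $C[\gamma^*]$ of its mean. The mean is uniformly positive definite, because $K$ is symmetric and $\X$ contains $[x,x+t_*h]$ or $[x-t_*h,x]$. Since $q_i\ge\gamma_i^*$, also $H\ge c_0I$. With $\|H\|\le C$, this gives $\|H^{-1}\|\le C$.

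By \eqref{taylor} and \eqref{R}, $|\Psi(x,0)|\le C([\eps]+\kappa+\kappa[q]+\kappa^2\bar k)\le C\rho$. Thus $b^T\Psi(x,b)\le|b|(C\rho-c_0|b|)$ on the ball. The concave local likelihood therefore has a unique maximizer, and $|\hat b|\le C\rho$. By the implicit function theorem $\hat b$ is a $C^1$ function of the weights, so it is Lipschitz in $x$.

At $b=\hat b(x)$ we have $|v_i|\le C\rho(1+t_i^2)$. Hence \eqref{taylor} and \eqref{R} give
$$
|R|\le C\rho\tau,\qquad|\partial_bR|\le C\tau,\qquad h\int_B|\partial_xR|^2\le C\rho^2\tau^2 .
$$
Let $d=\hat b-H^{-1}(S-\Pi)$. The score equation reads $Hd=R$, so $|d|\le C\rho\tau$. Differentiating it gives, almost everywhere,
$$
(H-\partial_bR)\,d'=\partial_xR+\partial_bR\,\{H^{-1}(S-\Pi)\}'-H'd .
$$
The matrix on the left is $-\partial_b\Psi$, which is at least $c_0I$ by \eqref{concave}. Each term on the right has $h\int_B|\cdot|^2\le C\rho^2\tau^2$. Therefore $\|d\|\le C\rho\tau$. \hfill$\Box$

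\begin{rem}
If $nh^{7/2}\to\infty$, then \eqref{moments} gives $\max_B\rho=o_p(h)$. All the $v_i$ with $|b|\le C\rho$ then lie in a fixed compact set, so the whole-line requirement in {\rm (iii)} can be dropped.
\end{rem}

\noindent{\bf Proof of Lemma \ref{l2}.} By passing to subsequences, we may assume that $nh^2$ either tends to infinity or is bounded. Note that $Q(\phi)=N\sum_BQ_B(\phi)$, where $Q_B(\phi)=M_\eps(\phi)-\frac12\bar M_q(\phi^2)$.

\medskip
\noindent\emph{Case 1: $nh^2\to\infty$.} By \eqref{taylor} and Lemma \ref{l1},
$$
N^{-1}\sum_{X_i\in B}D_i\{\delta(X_i)\}=M_\eps(\delta)-\tfrac12M_q(\delta^2)+O(\bar k\rho^3)=Q_B(a+m)+O(\rho^2\tau).
$$
In the last step we replaced $\delta$ by $a+m$, using $|M_\eps(\phi)|\le\rho\|\phi\|$ and $|M_q(\phi)|\le C\sup_B|\phi|$, and then replaced $M_q$ by $\bar M_q$. It remains to sum $N\rho^2\tau=N\rho^2[q]+N\rho^3\bar k$ over the blocks. By \eqref{moments} and the Cauchy--Schwarz inequality,
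$$
\E\sum_BN\rho^2[q]\le Cn(N^{-1}+\kappa^2)N^{-1/2}.
$$
For the other term, let $\rho_{(i)}$ be $\rho$ with the $i$th summand of $[\eps]$ omitted. It is independent of observation $i$, and $\E\rho_{(i)}^3\le C(N^{-3/2}+\kappa^3)$. Moreover $\rho-\rho_{(i)}\le C\max_j|\eps_j|/N=O_p(n^{1/4}/N)=O_p(N^{-1/2})$. Hence
$$
\sum_BN\rho^3\bar k=\sum_i\sum_B\frac{k_i\,\rho^3}{1+t_i^2}=O_p(nN^{-3/2}+n\kappa^3).
$$
Since $nN^{-3/2}=h^{-1/2}(nh^2)^{-1/2}$, both sums are $o_p(h^{-1/2}+n\kappa^2)$.

\medskip
\noindent\emph{Case 2: $nh^2$ is bounded and {\rm (C8)} holds.} Let $\psi_i=D_i'''(0)$, so that $|\psi_i|\le k_i$, and put
$$
r=N^{-1/2}+[\eps]+[q]+[\psi]+|\bar k-\E\bar k| .
$$
As in \eqref{moments}, $\E r^4\le CN^{-2}$, so we may assume that $r\le1$ in all blocks. Then $\bar k\le C$ and $\kappa\le CN^{-2}\le Cr^4$. With $b^\circ=H^{-1}S$, Lemma \ref{l1} gives $\hat b=b^\circ+O(r^2)$. Here and below, error terms of functions are measured in $\|\cdot\|$.

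By (C8), the function $D_i'(v)-\eps_i+q_iv-\psi_iv^2/2$ is bounded by $k_i|v|^3$, and its derivative by $k_iv^2$. So \eqref{R} becomes
$$
R(\cdot,\hat b)=-(\hat H-H)\hat b+(2N)^{-1}\sum_iw_iz_i\psi_i(z_i^T\hat b)^2+O(r^3).
$$
The sum is quadratic in $\hat b$, with coefficients within $C[\psi]$ of their means. Replacing these coefficients by their means, and $\hat b$ by $b^\circ$, costs $O(r^3)$. The equation $Hd=R$ then gives $\delta=a+a_2+O(r^3)$, where
$$
a_2=z^TH^{-1}\{\Gamma(\cdot,b^\circ)-(\hat H-H)b^\circ\},\qquad\Gamma(x,b)=(2h)^{-1}\E\{w_1(x)z_1\psi_1(z_1^Tb)^2\}.
$$
Expanding $D_i$ to third order and using $\|m\|\le Cr^4$, we obtain
\begin{equation}\label{cubic}
N^{-1}\sum_{X_i\in B}D_i\{\delta(X_i)\}=Q_B(a+m)+T_B+O(r^4),
\end{equation}
$$
T_B=M_\eps(a_2)-\bar M_q(aa_2)-\tfrac12(M_q-\bar M_q)(a^2)+\tfrac16\bar M_\psi(a^3).
$$
The remainders contribute $N\sum_Br^4=O_p(nN^{-2})$.

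Only the form of $T_B$ matters. It equals $T_B(Z,Z,Z)$ for a nonrandom symmetric trilinear form of norm at most $C$, where
$$
Z=N^{-1}\sum_iZ_i,\qquad Z_i=\big(\eps_i\bs e_i,\ q_i\bs e_i-\E(q_i\bs e_i)\big).
$$
The $Z_i$ are independent and centred, and $\sum_B\|Z_i\|\le CY_i$ with $Y_i=1+|\eps_i|+q_i$. Expand $N\sum_BT_B$ as a sum over three indices. The terms with all three indices equal have total expected absolute value $O(nN^{-2})$. Every other term has an index that occurs only once, so it has mean zero. Among these other terms, those involving observation $1$ add up to
$$
3\sum_B\{T_B(Z_1,Z',Z')+N^{-1}T_B(Z_1,Z_1,Z')\},\qquad Z'=Z-Z_1/N .
$$
Given observation 1, this has $L^2$ norm at most $C(Y_1N^{-1}+Y_1^2N^{-3/2})$, by Minkowski's inequality and \eqref{moments}. Proposition B therefore bounds the variance of the sum of the other terms by $CnN^{-2}$. Altogether,
$$
\lambda_{1n}-Q(a+m)=O_p(nN^{-2}+n^{1/2}N^{-1})=h^{-1/2}\,O_p\{(nh^{3/2})^{-1}+N^{-1/2}\},
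$$
as required. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{l3}.} With $s=(y-x)/h$, write
$$
a(x)=N^{-1}\sum_iL(x,X_i)\eps_i,\qquad L(x,y)=K(s)\,z(x)^TH(x)^{-1}z(y),
$$
so that $|L(x,y)|\le\omega(s)$. The second assertion follows from $|m|\le C\kappa$ and
$$
Q(a+m)-Q(a)=\sum_i\eps_i\Big\{m(X_i)-h^{-1}\int_\X L(x,X_i)J(x)m(x)\,dx\Big\}-\frac n2\int_\X Jm^2 .
$$

For the first, $Q(a)=N^{-1}\sum_{i,j}A(X_i,X_j)\eps_i\eps_j$ with the nonrandom kernel
$$
2A(x,y)=L(x,y)+L(y,x)-h^{-1}\int_\X L(v,x)L(v,y)J(v)\,dv .
$$
Let $\vartheta_x=h+\{1+\mathrm{dist}(x,\partial\X)/h\}^{-2}$. Then $\int_\X\vartheta_x\,dx=O(h)$ and $\vartheta_y\le(1+|s|)^2\vartheta_x$. The value of $L(x,y)$ does not change if the origin of $t(\cdot)$ is moved from $x_B$ to $x$. With that origin, $H(x)=J(x)\,\mathrm{diag}(1,\int s^2K)+O(\vartheta_x)$, since $J$ is Lipschitz. Hence $|L(x,y)-K(s)/J(x)|\le\vartheta_x\omega(s)$, and substitution gives
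\begin{equation}\label{A}
|A(x,y)-G(s)/J(x)|\le\vartheta_x\,\omega(s).
\end{equation}

The diagonal part of $Q(a)$ thus has mean $h^{-1}\int_\X A(x,x)J(x)\,dx=\mu_n+O(1)$, and its variance is $O(nN^{-2})=o(h^{-1})$. The rest of $Q(a)$ is $2N^{-1}\sum_{i<j}\Phi_n(O_i,O_j)$, where $O_i=(X_i,U_i)$ and $\Phi_n(O_1,O_2)=A(X_1,X_2)\eps_1\eps_2$. Here
$$
|\Phi_n^*(O_1,O_2)|=\Big|\eps_1\eps_2\int_\X A(v,X_1)A(v,X_2)J(v)\,dv\Big|\le h|\eps_1\eps_2|\,\omega\{(X_1-X_2)/h\}.
$$
By \eqref{A} and (C5),
$$
\E\Phi_n^2=h|\X|\int G^2+O(h^2),\qquad\E\Phi_n^4=O(h),\qquad\E\Phi_n^{*2}=O(h^3).
$$
Also $\int G^2>0$, because $\int G=1/2$. The ratio in Proposition A is therefore $O(h+N^{-1})$. The off-diagonal part is asymptotically normal, with variance $2h^{-2}\E\Phi_n^2\sim\nu_n$. \hfill$\Box$

\subsection*{Verification of the Counterexample}

\noindent{\bf Proof of Theorem \ref{counter}.} \emph{Step 1: the conditions.} Let $\alpha:[0,1)\to[0,\infty)$ be any continuous nondecreasing function with $\alpha(0)=0$. The reflection $u_j\mapsto1-u_j$ fixes $y_1,y_2$ and exchanges the two regions in \eqref{family}, up to a null set. It follows that $c(\cdot\,;t)$ has uniform margins.

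The function $\log\log(1+e^x)$ is concave, because $\log(1+e^x)\le e^x$. So $\log p_t$ is concave in $t$. Uniformly in $\alpha$, $p_t$ and its first three derivatives are $O(c_1e^{-|t|})$. On the other hand, $(\log I_0)''$ is positive and asymptotic to $1/(2t^2)$. Thus $\ell_2<0$ for a small $c_1$ that does not depend on $\alpha$.

For bounded $t$ and $1\le j\le3$, $\ell_j$ is bounded on the second region. On the first region $|\ell_j|\le C(1+\alpha^6)$, while $c(u;0)\le Ce^{-3\alpha}$. All the envelopes in (C4), (C5) and (C7) therefore have moments of every order. At $t=0$, the first two derivatives of $\log p_t$ and of $\log(1-p_t)$ are continuous in $\alpha$ and vanish at $\alpha=0$. This gives the continuity in (C4), since the two regions meet only where $y_1y_2=0$. Finally, $\sigma^2$ is constant, and the Bartlett identities hold because $c$ has two bounded derivatives in $t$ near $0$.

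\medskip
\noindent\emph{Step 2: a limiting model.} Keep $\alpha$ on $[0,y^*]$, where $y^*<1$, and set $\alpha=\infty$ on $(y^*,1)$. This means that $p_t=c_1e^{-(|t|-1)_+^4}t_+^3$ there. We show that in this model
\begin{equation}\label{diverge}
\nu_n^{-1/2}(\lambda_{1n}-\mu_n)\to-\infty\quad\text{in probability}.
\end{equation}
Almost surely no observation falls where $c(u;0)=0$, so Lemmas \ref{l1} and \ref{l3} still apply, with $\kappa=0$ and constant $k$. For $|v|\le1$ we have $D_i(v)=\tilde D_i(v)-\iota_iv_+^3$, where $\tilde D_i$ has four bounded derivatives and $\iota_i=c_11(y_{1i}y_{2i}>y^*)$ has mean $\bar\iota>0$.

Repeat Case 2 of Lemma \ref{l2} with $\psi_i=\tilde D_i'''(0)$, adding $[\iota]$ to $r$. The remainder $R$ acquires the term $-\hat F(x,\hat b)$, where
$$
\hat F(x,b)=3N^{-1}\sum_iw_i(x)z_i\iota_i(z_i^Tb)_+^2 .
$$
Let $F=\E\hat F$. The functions $\hat F-F$, $\partial_b(\hat F-F)$ and $h\partial_x(\hat F-F)$ are positively homogeneous in $b$, and Lipschitz on $|b|=1$ with constant $C(1+\bar k)$. Apply \eqref{moments} at $\lceil N^{1/4}\rceil$ equally spaced points of this circle. The chain rule then gives $\|(\hat F-F)(\cdot,\hat b)\|\le\Theta r^2$, with a random factor satisfying $\E\Theta^4\le C/N$. Also $F(\cdot,\hat b)=F(\cdot,b^\circ)+O(r^3)$. Hence
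$$
\delta=a+a_2-a_3+O(r^3+\Theta r^2),\qquad a_3=z^TH^{-1}F(\cdot,b^\circ).
$$
Now $N\sum_B\Theta r^3=O_p(nN^{-7/4})$, and $h^{-1/2}=o(nN^{-3/2})$ because $nh^2\to0$. So the expansion \eqref{cubic} leads to
$$
\lambda_{1n}=Q(a)-\Delta+o_p(nN^{-3/2}),\qquad\Delta=N\sum_B\{M_\eps(a_3)-\bar M_q(aa_3)+\bar M_\iota(a_+^3)\}.
$$
Omitting observation 1 changes $\Delta$ by at most $C\sum_B\|Z_1\|(\|Z'\|+N^{-1})^2$. By Proposition B, $\mathrm{Var}(\Delta)=O(nN^{-2})=o(h^{-1})$.

It remains to bound $\E\Delta$ from below. The blocks within distance $h$ of an endpoint contribute $O(N^{-1/2})$. The others contribute $n$ times the integral over $x$ of
\begin{equation}\label{mean}
\E\{\eps_1a_3(x)\mid X_1=x\}-\sigma^2\E\{a(x)a_3(x)\}+\bar\iota\,\E a(x)_+^3 .
\end{equation}
On these blocks
$$
a_3=3\bar\iota\sigma^{-2}\int K(v)(a+va_1)_+^2\,dv,
$$
where $a_1$ is the slope coordinate of $b^\circ$. This function of $(a,a_1)$ is nondecreasing in $a$ and has a Lipschitz gradient. An observation at $x+hs$ adds $K(s)\eps_1/(N\sigma^2)$ to $a(x)$, and $s/\int v^2K$ times that amount to $a_1(x)$. A first-order expansion therefore gives
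$$
\E\{\eps_1a_3(x)\mid X_1=x+hs\}=N^{-1}K(s)(g_0+g_1s)+O(N^{-2}),
$$
where $g_0\ge0$ and $g_1$ do not depend on $s$. Integrating this against $K(s)$ gives $\sigma^2\E\{a(x)a_3(x)\}$. The first two terms of \eqref{mean} thus add up to $N^{-1}g_0\{K(0)-\int K^2\}+O(N^{-2})$, and $K(0)\ge\int K^2$. For the third,
$$
2\E a_+^3=\E|a|^3+\E a^3\ge(\E a^2)^{3/2}-CN^{-2},\qquad\E a^2=(N\sigma^2)^{-1}\int K^2 .
$$
So $\E\Delta\ge cnN^{-3/2}$ for some $c>0$ and all large $n$, and \eqref{diverge} follows from Lemma \ref{l3}.

\medskip
\noindent\emph{Step 3: choice of $\alpha$.} Let $\mathcal E_n$ be the event that the local fits at all the $X_i$ exist uniquely and $\lambda_{1n}<\mu_n-\nu_n^{1/2}$. Start with $\alpha=0$ on $[0,1/2]$, and suppose that $\alpha$ has been defined on $[0,y^*]$. By \eqref{diverge}, there is an arbitrarily large $n$ with $P(\mathcal E_n)>1/2$ in the limiting model. Fix this $n$.

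Consider any sequence of continuations of $\alpha$ that tends pointwise to infinity on $(y^*,1)$. The sample densities converge pointwise. For almost every sample from the limiting model, so do the concave local likelihoods. On $\mathcal E_n$ their maximizers converge too, and hence so does $\lambda_{1n}$. By Fatou's lemma, $P(\mathcal E_n)>1/2$ eventually along the sequence. Consequently there is $\Lambda>2/(1-y^*)$ such that $P(\mathcal E_n)>1/2$ for every nondecreasing continuation with $\alpha(y^*+1/\Lambda)\ge\Lambda$.

Extend $\alpha$ continuously to $[0,(1+y^*)/2]$ subject to this constraint, and repeat with a larger $n$. The resulting function is finite, continuous and nondecreasing on $[0,1)$, and $P(\mathcal E_n)>1/2$ for infinitely many $n$. Since $\lambda_n(h)\le\lambda_{1n}$, the theorem follows. \hfill$\Box$

\end{document}
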